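\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{oracle}{Data Input}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\tO}{\widetilde O}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Br}{\mathrm{Br}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Spectral Alphatron: learning two-layer sigmoid networks\\ below the kernel sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question for classical and quantum learning is how much data an efficient algorithm needs to learn a neural network under an arbitrary input distribution. For two-layer sigmoid networks, the Alphatron of Goel and Klivans and the Quantum Alphatron of Yang, Guo, Santha and Rebentrost learn through a kernel. We consider inputs and hidden weights in the unit ball of $\R^n$, any width, output weights of $\ell_1$-norm at most $A$, a sigmoid output unit and squared error $\epsilon$. With $N=A^2/\epsilon$, kernel methods use $\tO(N/\epsilon)$ examples.

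For $n\le N$, we give a polynomial-time learner that uses $\tO(n^{1/3}N^{2/3}/\epsilon)$ examples. Under the noisy XOR conjecture, no polynomial-time learner lowers the exponent $2/3$, even at the price of a polynomial factor in $n$. With no limit on time, the sample complexity is $\widetilde\Theta(\sqrt{nN}/\epsilon)$ for $N^{\Omega(1)}\le n\le N$ and small $\epsilon$. We also give a polynomial-time quantum learner that makes $\tO(N+n^{1/4}N^{3/4}/\sqrt\epsilon)$ superposition queries to a table of $\tO(N/\epsilon)$ examples. For $A=1$, in the same range of $n$, this is polynomially fewer queries than any classical learner needs. This advantage is unconditional, and it concerns queries and not gates.
\end{abstract}

\section{Introduction}

Few classes of neural networks can be learned efficiently without assumptions on the input distribution. A central example is the class of networks in which a layer of sigmoid units with bounded weights feeds into one monotone output unit. Goel and Klivans \cite{GK} showed that these networks are learnable in polynomial time in the probabilistic concept model \cite{KS}. Their algorithm, the \textsc{Alphatron}, places the hidden layer in a ball of the feature space of the multinomial kernel and then learns the whole ball.

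Yang, Guo, Santha and Rebentrost \cite{YGSR} asked which distributions can be learned with optimal sample complexity and with quantum acceleration. They developed a quantum version of the \textsc{Alphatron}, and found that their approach gives no speedup for these networks unless errors are added to the hidden layer. Quantum advantages are known for periodic neurons under particular input distributions \cite{LGM}, and the cost of evaluating a trained quantum kernel model is now understood \cite{GF}. These works leave open how many examples the networks require, whether an efficient learner can attain that number, and whether quantum access to the examples helps.

In this work, we address these three questions. Inputs and hidden weights lie in the unit ball of $\R^n$, the output weights have $\ell_1$-norm at most $A$, the target squared error is $\epsilon$, and $N:=A^2/\epsilon$. We assume $n\le N$, so that the kernel sample size $N/\epsilon$ is large compared with the dimension. The lower bounds are for a sigmoid output unit and $\epsilon$ below an absolute constant.
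\begin{enumerate}
\item A polynomial-time algorithm learns from $\tO(n^{1/3}N^{2/3}/\epsilon)$ examples (Theorem~\ref{thm:main}). It needs an output activation that is at least as steep as a fixed rescaling of the sigmoid at each level in $(0,1)$. For $n\ge N^{\Omega(1)}$, every estimator that is affine in the labels needs $\Omega(N/\epsilon)$ examples to reach expected error $\epsilon$. This includes ridge regression with any fixed kernel (Proposition~\ref{prop:linear}).
\item Under the noisy XOR conjecture, no polynomial-time algorithm learns from $n^{O(1)}N^{2/3-\delta}/\epsilon$ examples, for any $\delta>0$. The quantum form of the conjecture gives the same for quantum algorithms (Theorem~\ref{thm:hard}).
\item With no limit on time, $\tO(\sqrt{nN}/\epsilon)$ examples suffice, and $\Omega(\sqrt{nN}/\epsilon)$ are necessary when $n\ge N^{\Omega(1)}$ (Theorems~\ref{thm:stat} and~\ref{thm:statlow}).
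\item A polynomial-time quantum algorithm learns with $\tO(N+n^{1/4}N^{3/4}/\sqrt\epsilon)$ queries to a table of $\tO(N/\epsilon)$ examples (Theorem~\ref{thm:quantum}). When $n/(\epsilon A^2)$ is polynomially large, this is below the classical lower bound in item~3.
\end{enumerate}
For $A=1$ and up to polynomial factors in $n$, the error after $m$ examples is therefore $m^{-1/2}$ for kernel ridge regression, $m^{-3/5}$ for the best polynomial-time learner (under the conjecture), and $m^{-2/3}$ for the best learner overall. To our knowledge, item~1 is the first distribution-free polynomial-time guarantee for these networks that improves on the kernel exponent.

The algorithms rest on one decomposition. A kernel method forgets that a neuron is a product, $(a\cdot x)^{j}=(a\cdot x)^{i}(a\cdot x)^{j-i}$. Any such split writes a network as a matrix of small nuclear norm. For the sample size this helps only when both factors have small variance in every direction, and no fixed split ensures that for all distributions. We let the data choose the split. We multiply in one copy of $x$ at a time, and cut each component at the first moment that it leaves the span of a few sampled points. The component that is cut off has low dimension and also has small variance in every direction.

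Several ingredients are known. Low-rank relaxations of shallow networks appear in \cite{LSS,ZLW}, and Nystr\"om projections are standard \cite{RCR}. Treating a heavy part separately from a nuclear norm ball resembles the analysis of matrix completion in \cite{SS}. Matrix unfoldings and the XOR barrier are familiar from tensor estimation \cite{RM,BM}, and hardness of random constraint satisfaction was used for sample--time tradeoffs in \cite{DLS}. Efficient learners were known to beat kernels under distributional assumptions, see for example \cite{BL,DNGL}. The quantum algorithm combines multivariate mean estimation \cite{Jordan,CHJ,ACGN} with variance reduction \cite{XZ}; see \cite{SZ} for quantum stochastic optimization in general.

Section~\ref{sec:prelim} fixes the learning model, and Section~\ref{sec:pre} proves the decomposition. Sections~\ref{sec:classical} and~\ref{sec:quantum} give the classical and quantum algorithms, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:discuss} compares the bounds. Section~\ref{sec:app} applies them to the networks of \cite{GK,YGSR}. Supporting lemmas are proved in the appendices.

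\section{Preliminaries and kernel baseline}\label{sec:prelim}

\subsection{Notations}
The unit ball of $\R^n$ is $\Ball^n$. We write $\|\cdot\|$ for the Euclidean norm of a vector, the operator norm of a matrix, and the $L^2$-norm of a function under the input distribution. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The notation $\tO$ hides polylogarithmic factors in $n$ and $N$. A vector-valued function $z(x)$ is \emph{$\tau$-flat} if $\|z(x)\|\le1$ for all $x$ and $\E_x\ip{v}{z(x)}^2\le\tau\|v\|^2$ for all $v$.

\subsection{Cost of arithmetic operations}
As in \cite{YGSR}, we work with enough bits that rounding errors can be ignored. Arithmetic operations, evaluations of the activations and draws of uniform or Gaussian numbers have unit cost. Polynomial time means time polynomial in $n$, $A$ and $1/\epsilon$, both for learning and for evaluating the hypothesis.

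\subsection{The learning model}
Let $\sigma(t):=1/(1+e^{-t})$.

\begin{defn}[Concept class and distribution]\label{def:class}
Let $A\ge1$, $\nu\ge0$, and let $u:\R\to[0,1]$ be a known, non-decreasing, $1$-Lipschitz function. A \emph{network of weight $A$} is a function
\[
f(x)=\sum_{l} b_l\,\sigma(a_l\cdot x),\qquad a_l\in\Ball^n,\qquad \sum_l|b_l|\le A,
\]
with any finite number of units. Examples $(x,y)\in\Ball^n\times[0,1]$ are drawn independently from an arbitrary distribution that satisfies
\[
\E[y\mid x]=c(x):=u(g^*(x)),\qquad g^*=f+\xi,\qquad \E\,\xi(x)^2\le\nu,
\]
for some such $f$. The error of a hypothesis $h$ is $\err(h):=\|h-c\|^2$. For a target $\epsilon\in(0,1/2]$ we put $N:=A^2/\epsilon$.
\end{defn}

An $L$-Lipschitz output activation is covered by rescaling, which replaces $A$ by $LA$ and $\nu$ by $L^2\nu$. Only Theorem~\ref{thm:main} needs the following condition.

\begin{defn}[Regular activation]
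For $\mu\in(0,1]$, a non-constant $u$ is \emph{$\mu$-regular} if $u'\ge\mu\,u(1-u)$ almost everywhere.
\end{defn}
The sigmoid and the identity clipped to $[0,1]$ are $1$-regular.

\subsection{The kernel baseline}
Expanding $\sigma(t)=\frac12+\sum_{k\ \mathrm{odd}}2t/(t^2+k^2\pi^2)$, where $k$ ranges over positive integers, gives $\sigma(t)=\sum_j\beta_jt^j$ on $[-1,1]$. Here $|\beta_j|\le3^{-j}$ for all $j$, and $\beta_j\ne0$ for odd $j$. Put
\[
d:=\lceil\log_3N\rceil,\qquad B:=2(d+1)A,\qquad \psi(x):=\frac1{\sqrt{d+1}}\bigoplus_{j=0}^dx^{\otimes j}.
\]
Thus $\psi$ is the feature map of the multinomial kernel, and $B^2/\epsilon=\tO(N)$. For $a\in\Ball^n$ and $0\le i\le d$, let
\begin{equation}\label{eq:v}
v_i(a):=\sqrt{d+1}\,\bigoplus_{j=0}^{d-i}\beta_{i+j}\,a^{\otimes j},\qquad\text{so that}\quad\|v_i(a)\|\le2\cdot3^{-i}\sqrt{d+1},
\end{equation}
where the remaining blocks are zero. Truncating the series at degree $d$ turns $f$ into
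\begin{equation}\label{eq:trunc}
f_d(x):=\sum_lb_l\ip{v_0(a_l)}{\psi(x)},\qquad |f(x)-f_d(x)|\le A3^{-d}\le\sqrt\epsilon.
\end{equation}

We use the convex \emph{matching loss} $\ell(t,y):=\int_0^t(u(s)-y)\,ds$ of \cite{AHW}. It is $1$-Lipschitz in $t$. With $\Br(t,t'):=\int_{t'}^t(u(s)-u(t'))\,ds$, every function $g$ satisfies $\E[\ell(g,y)-\ell(g^*,y)]=\E\,\Br(g,g^*)$. Since $u$ is monotone and $1$-Lipschitz,
\begin{equation}\label{eq:breg}
\tfrac12(u(t)-u(t'))^2\le\Br(t,t')\le\tfrac12(t-t')^2.
\end{equation}
By \eqref{eq:v} and \eqref{eq:trunc}, $f_d$ lies in the ball of radius $B$ of the feature space. Stochastic gradient descent on that ball reaches excess matching loss $O(B/\sqrt m)$ after $m$ examples. Hence it reaches error $O(\nu+\epsilon)$ with $\tO(N/\epsilon)$ examples. This is our baseline, and it is already smaller than the sample bounds stated in \cite{GK,YGSR}.

\section{Pre-computation and decomposition of the network}\label{sec:pre}

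Draw $r$ inputs $x_1,\dots,x_r$, which we call landmarks. For $0\le i\le d$, let $P_i$ be the orthogonal projector onto the span of $x_1^{\otimes i},\dots,x_r^{\otimes i}$, so that $P_0=1$. The same landmarks serve all degrees, and therefore the range of $P_i$ lies in the range of $P_{i-1}\otimes I_n$. Hence
\[
R_i:=P_{i-1}\otimes I_n-P_i\qquad(1\le i\le d)
\]
is an orthogonal projector of rank at most $rn$, and $R_iP_i=0$. With $P:=\bigoplus_iP_i$, define
\begin{equation}\label{eq:features}
p(x):=P\psi(x),\qquad \psi^\perp(x):=(I-P)\psi(x),\qquad z(x):=\frac1{\sqrt d}\bigoplus_{i=1}^dR_ix^{\otimes i}.
\end{equation}
We write $p$ and $z$ in orthonormal coordinates of the ranges, so that $\dim p\le(d+1)r$ and $\dim z\le drn$.

These coordinates are computable in polynomial time. Indeed, the ranges lie in the spans of the product vectors $x_s^{\otimes i}$ and $x_s^{\otimes(i-1)}\otimes e_k$. The inner products of these vectors with each other and with $x^{\otimes i}$ are explicit, so Gram--Schmidt applies. We can also compute $\ip{\psi^\perp(x)}{\psi^\perp(x')}=\ip{\psi(x)}{\psi(x')}-\ip{p(x)}{p(x')}$.

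\begin{lemma}[Flatness]\label{lem:flat}
Let $\tau_r:=16\ln(100(d+1)n^d)/r=\tO(1/r)$. With probability at least $0.99$ over the landmarks, both $\psi^\perp$ and $z$ are $\tau_r$-flat.
\end{lemma}
\begin{proof}
Write $\tau=\tau_r$. Both functions have norm at most $1$, so we may assume $\tau\le1$. Fix $i$, put $v_s:=x_s^{\otimes i}$, and let $C:=\E\,v_sv_s^T$. The matrices
\[
X_s:=(C+\tau I)^{-1/2}(v_sv_s^T+\tau I)(C+\tau I)^{-1/2}
\]
are independent and positive semidefinite, with mean $I$ and norm at most $2/\tau$. By Fact~\ref{fact:matrix}(i), except with probability $n^ie^{-r\tau/16}\le0.01/(d+1)$,
\[
\frac1r\sum_sv_sv_s^T+\tau I\succeq\frac12(C+\tau I).
\]
For $v$ with $P_iv=0$ this gives $\E\ip{v}{x^{\otimes i}}^2\le\tau\|v\|^2$. By a union bound, $(I-P_i)x^{\otimes i}$ and $R_ix^{\otimes i}$ are $\tau$-flat for all $i$. Finally, by Cauchy--Schwarz, a direct sum of $k$ functions that are $\tau$-flat is $\tau$-flat after scaling by $k^{-1/2}$.
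\end{proof}

\begin{lemma}[Decomposition]\label{lem:dec}
For every network $f$ of weight $A$ and every choice of landmarks, there are a vector $w$ and a matrix $W$ with $\|w\|\le B$ and $\|W\|_*\le B$ such that, for all $x$,
\[
f_d(x)=\ip{w}{p(x)}+z(x)^TW\psi(x).
\]
\end{lemma}
\begin{proof}
Fix $a\in\Ball^n$ and put $\pi_i:=\ip{a^{\otimes i}}{P_ix^{\otimes i}}$, so that $\pi_0=1$. By the definition of $R_i$,
\[
\pi_{i-1}\,(a\cdot x)=\ip{a^{\otimes i}}{(P_{i-1}\otimes I_n)x^{\otimes i}}=\pi_i+\ip{a^{\otimes i}}{R_ix^{\otimes i}}.
\]
Multiply by $(a\cdot x)^{j-i}$ and sum over $1\le i\le j$. The sum telescopes to
\[
(a\cdot x)^j=\pi_j+\sum_{i=1}^j\ip{a^{\otimes i}}{R_ix^{\otimes i}}\,(a\cdot x)^{j-i}.
\]
Now multiply by $\beta_j$ and sum over $0\le j\le d$. This gives
\[
\ip{v_0(a)}{\psi(x)}=\ip{v_0(a)}{p(x)}+\sum_{i=1}^d\ip{a^{\otimes i}}{R_ix^{\otimes i}}\,\ip{v_i(a)}{\psi(x)}.
\]
The $i$-th summand has the form $z(x)^TW_i\psi(x)$, where $W_i$ has rank at most one and norm at most $\sqrt d\,\|v_i(a)\|$. By \eqref{eq:v}, these norms add up to at most $d+1$. Summing over the units with weights $b_l$ proves the claim.
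\end{proof}

\section{Spectral Alphatron}\label{sec:classical}

\subsection{A polynomial-time learner}
Substituting $\psi=p+\psi^\perp$ in Lemma~\ref{lem:dec} shows that $f_d$ belongs to $\mathcal G_1+\mathcal G_2$, where
\begin{align*}
\mathcal G_1&:=\{\ip{w}{p(x)}+z(x)^TVp(x):\ \|w\|\le B,\ \|V\|_F\le B\},\\
\mathcal G_2&:=\{z(x)^TW\psi^\perp(x):\ \|W\|_*\le B\}.
\end{align*}
The first class has dimension $\tO(r^2n)$. In the second, both sides of the matrix are flat.

\begin{algo}[\textsc{Spectral\_Alphatron}]\label{alg:main}\leavevmode
\begin{enumerate}
\item Draw $r=\lceil(N/n)^{1/3}\rceil$ landmarks and form the features \eqref{eq:features}.
\item Draw $m$ further examples. Replace each label $y$ by a bit that equals $1$ with probability $y$.
\item Find $\hat g\in\mathcal G_1+\mathcal G_2$ that minimizes the empirical matching loss up to additive error $\epsilon$.
\item Output $h=u\circ\hat g$.
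\end{enumerate}
\end{algo}

The analysis uses the following lemma, which is proved in Appendix~\ref{app:oracle}. The Rademacher complexity of a class $\mathcal F$ is $\mathcal R_m(\mathcal F):=\E\sup_{g\in\mathcal F}\frac1m\sum_s\varepsilon_sg(x_s)$, with independent uniform signs $\varepsilon_s$.

\begin{lemma}[Fast rate for the matching loss]\label{lem:oracle}
Let $u$ be $\mu$-regular and let the labels be bits. Suppose that $\mathcal G_1$ has a $(1/m)$-net of size $e^H$ in the supremum norm, and fix $g^\circ\in\mathcal G_1+\mathcal G_2$. With probability at least $0.96$ over $m\ge2$ examples, every $\hat g\in\mathcal G_1+\mathcal G_2$ whose empirical loss exceeds that of $g^\circ$ by at most $\epsilon$ satisfies
\[
\err(u\circ\hat g)\in O\Big(\|g^\circ-g^*\|^2+\epsilon+\mathcal R_m(\mathcal G_2)+\frac{(H+1)\log m}{\mu m}\Big).
\]
\end{lemma}

\begin{theorem}[\textsc{Spectral\_Alphatron}]\label{thm:main}
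In the setting of Definition~\ref{def:class}, let $n\le N$ and let $u$ be $\mu$-regular for a constant $\mu$. With
\[
m=\tO\big(n^{1/3}N^{2/3}/\epsilon\big),
\]
Algorithm~\ref{alg:main} runs in polynomial time and, with probability at least $0.9$, outputs $h$ with $\err(h)\in O(\nu+\epsilon)$.
\end{theorem}
\begin{proof}
Condition on the event of Lemma~\ref{lem:flat}. Take $g^\circ=f_d$, so that $\|g^\circ-g^*\|^2\le2\nu+2\epsilon$. Covering the two Euclidean balls in $\mathcal G_1$ gives
\[
H\le\big((d+1)r+d(d+1)r^2n\big)\ln(1+4Bm).
\]
By duality of the nuclear and operator norms,
\[
\mathcal R_m(\mathcal G_2)=\frac Bm\,\E\Big\|\sum_{s=1}^mY_s\Big\|,\qquad Y_s:=\varepsilon_s\,z(x_s)\psi^\perp(x_s)^T,
\]
where $x_s$ now runs over the examples of Step~2. We have $\|Y_s\|\le1$. Flatness of $z$ gives $\E Y_sY_s^T\preceq\tau_rI$, and flatness of $\psi^\perp$ gives $\E Y_s^TY_s\preceq\tau_rI$. The logarithm of the matrix dimensions is $\tO(1)$. So Fact~\ref{fact:matrix}(ii) yields $\mathcal R_m(\mathcal G_2)=\tO(A/\sqrt{rm}+A/m)$.

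By Lemma~\ref{lem:oracle}, the error is $O(\nu+\epsilon)$ once $m$ exceeds, by a polylogarithmic factor, each of
\[
\frac{r^2n}{\epsilon},\qquad \frac{A^2}{r\epsilon^2}=\frac{N}{r\epsilon},\qquad \frac A\epsilon\le\frac{\sqrt N}{\epsilon}.
\]
For our choice of $r$, all three are $O(n^{1/3}N^{2/3}/\epsilon)$.

For the run time, let $\Pi$ project onto the span of the $m$ vectors $\psi^\perp(x_s)$. Replacing $W$ by $W\Pi$ preserves the empirical loss and does not increase the nuclear norm. So $W$ can be stored as a matrix with at most $drn$ rows and $m$ columns, and $\Pi\psi^\perp(x)$ is computable from inner products. The objective is convex and $3$-smooth in $(w,V,W)$. Projected gradient descent solves Step~3 in $O(B^2/\epsilon)$ iterations, each with one singular value decomposition.
\end{proof}

\subsection{Learning with no limit on time}
If we may search over individual neurons, fewer examples suffice.

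\begin{theorem}[Statistical upper bound]\label{thm:stat}
In the setting of Definition~\ref{def:class}, let $n\le N$. There is a learner that uses $\tO(\sqrt{nN}/\epsilon)$ examples and has error $O(\nu+\epsilon)$ with probability at least $0.9$.
\end{theorem}
\begin{proof}
Draw $r=\lceil\sqrt{nN}\rceil$ landmarks and condition on Lemma~\ref{lem:flat}. We have
\[
f_d=\ip{w}{p}+\sum_lb_l\ip{v_0(a_l)}{\psi^\perp}
\]
with $\|w\|\le B$. By flatness, $\|A\ip{v_0(a)}{\psi^\perp}\|^2\le\tau_rB^2$ for all $a\in\Ball^n$.

We apply Maurey's sampling argument \cite{Barron}. Pick the function $A\,\mathrm{sign}(b_l)\ip{v_0(a_l)}{\psi^\perp}$ with probability $|b_l|/A$, and the zero function with the remaining probability. The mean of $\rho:=\lceil\tau_rB^2/\epsilon\rceil$ independent picks has expected squared distance at most $\epsilon$ from the sum over $l$. Hence $f_d$ is within distance $\sqrt\epsilon$ of a function
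\[
\ip{w}{p}+\frac A\rho\sum_{k=1}^\rho\gamma_k\ip{v_0(a'_k)}{\psi^\perp},\qquad \|w\|\le B,\quad\gamma_k\in\{-1,0,1\},\quad a'_k\in\Ball^n.
\]
This family has $(d+1)r+\rho n=\tO(\sqrt{nN})$ real parameters, and it is $O(B)$-Lipschitz in each of $w,a'_1,\dots,a'_\rho$. So it has a $\sqrt\epsilon$-net in the supremum norm of logarithmic size $H=\tO(\sqrt{nN})$.

Compose the net with $u$ and run least squares on $m$ new examples. The excess square loss of a hypothesis $h$ is bounded by $1$, and has mean $\err(h)$ and variance at most $4\,\err(h)$. Bernstein's inequality and a union bound give error $O(\nu+\epsilon+H/m)$ with probability $0.99$.
\end{proof}

\section{Quantum Spectral Alphatron}\label{sec:quantum}

We now allow superposition queries to stored examples.

\begin{oracle}\label{input}
A table holds independent examples $(x_s,y_s)$. One query applies the map $|s\rangle|0\rangle\mapsto|s\rangle|x_s,y_s\rangle$ or its inverse. A classical query reads one entry of the table.
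\end{oracle}
A classical algorithm that makes $m$ queries sees at most $m$ independent examples. Sample lower bounds therefore apply to classical queries, however large the table is.

\subsection{Reduction to a small matrix}
Quantum mean estimation adds noise to every coordinate of a gradient. Against a nuclear norm ball, the cost of this noise is governed by the side lengths of the matrix and not by its number of entries. We therefore make both sides short.

Form $p$ and $z$ from $r=\lceil\sqrt{N/n}\rceil$ landmarks. Draw a second set of $r_2=\tO(N)$ landmarks with $\tau_{r_2}B^2\le\epsilon$. Let $P'$ be its projector, and let $\phi(x)$ be $P'\psi(x)$ in orthonormal coordinates. Let $G$ have
\[
r':=\lceil\tau_rB^2/\epsilon+2\ln(B^2/\epsilon)\rceil=\tO(\sqrt{nN})
\]
rows and independent $\mathcal N(0,1/r')$ entries. Put $\chi(x):=G\phi(x)$ if this vector has norm at most $2$, and $\chi(x):=0$ otherwise. Define
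\begin{equation}\label{eq:Phi}
\Phi(x):=\big(p(x),\,z(x)\chi(x)^T\big),\qquad\mathcal W:=\{(w,V):\ \|w\|\le B,\ \|V\|_*\le100B\}.
\end{equation}
Then $\|\Phi(x)\|^2\le5$, and $\mathcal W$ has Euclidean diameter $O(B)$.

\begin{lemma}\label{lem:small}
With probability at least $0.96$, some $\theta^\circ\in\mathcal W$ satisfies $\|\ip{\theta^\circ}{\Phi}-f_d\|^2\in O(\epsilon)$.
\end{lemma}
\begin{proof}
Condition on Lemma~\ref{lem:flat} for both sets of landmarks, and take $w,W$ from Lemma~\ref{lem:dec}. Let $W'$ be the restriction of $W$ to the range of $P'$. Then
\[
\E_x\big(z^TW\psi-z^TW'\phi\big)^2\le\E_x\|W(I-P')\psi\|^2\le\tau_{r_2}\|W\|_F^2\le\epsilon.
\]
Put $\theta^\circ:=(w,W'G^T)$. For fixed vectors $a,b$, the variable $\ip{Ga}{Gb}$ has mean $\ip ab$ and variance at most $2\|a\|^2\|b\|^2/r'$. Also $\Pr[\|G\phi\|>2]\le e^{-r'/2}$ and $|z^TW'\phi|\le B$. Taking $a=W'^Tz$ and $b=\phi$, and using flatness of $z$, we get
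\[
\E_G\E_x\big(z^TW'G^T\chi-z^TW'\phi\big)^2\le\frac{2\tau_rB^2}{r'}+B^2e^{-r'/2}\le3\epsilon.
\]
The singular value decomposition of $W'$ gives $\E_G\|W'G^T\|_*\le\|W'\|_*\le B$. Apply Markov's inequality to these two expectations.
\end{proof}

\subsection{Main loop with quantum gradient estimates}
We need two subroutines, which are proved in Appendices~\ref{app:quantum} and~\ref{app:svrg}. In the first, independence of the errors is essential. A bound on each coordinate alone would not give a good enough bound on the operator norm.

\begin{lemma}[Mean estimation with independent errors]\label{lem:qmean}
Let $Z_s\in\Ball^D$ be computable in polynomial time from entry $s$ of the table, and let $\bar Z$ be the average of these vectors. For $t\ge1$ and $\delta\in(0,1)$, there is a quantum algorithm with $t\,\mathrm{polylog}(tD/\delta)$ queries whose output is within total variation distance $\delta$ of $\bar Z+e$. The coordinates of $e$ are independent, symmetric about $0$, and bounded by $1/t$. The number of gates per query is polynomial in $D$, $\log(t/\delta)$ and the cost of computing $Z_s$.
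\end{lemma}

\begin{lemma}[One epoch of variance reduction]\label{lem:svrg}
Let $F$ be the average of convex $\beta$-smooth functions $F_s$. Let $\mathcal W$ be a compact convex set of diameter $\Delta$, and put $\gap(\theta):=F(\theta)-\min_{\mathcal W}F$. From $\theta_0\in\mathcal W$, perform $T$ steps
\[
\theta_{k+1}:=\mathrm{Proj}_{\mathcal W}\Big(\theta_k-\frac1{20\beta}\big(\nabla F_s(\theta_k)-\nabla F_s(\theta_0)+\nabla F(\theta_0)\big)\Big),
\]
each with a new uniform index $s$. The mean $\bar\theta$ of $\theta_1,\dots,\theta_T$ satisfies $\E\,\gap(\bar\theta)\le\frac12\gap(\the_0)+13\beta\Delta^2/T$.
\end{lemma}

\begin{algo}[\textsc{Quantum\_Spectral\_Alphatron}]\label{alg:quantum}\leavevmode
\begin{enumerate}
\item Read $r+r_2$ entries as landmarks, and form $\Phi$ and $\mathcal W$ as in \eqref{eq:Phi}.
\item For $m_0=\lceil B^2/\epsilon^2\rceil$ other entries, put $F_s(\theta):=\ell(\ip{\theta}{\Phi(x_s)},y_s)$. Let $F$ be their average, and set $\theta:=0$.
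\item Repeat $\lceil\log_2(B/\epsilon)\rceil$ times:
\begin{enumerate}
\item Estimate $\nabla F(\theta)$ by applying Lemma~\ref{lem:qmean} to $Z_s=\nabla F_s(\theta)/\sqrt5$ with precision parameter $t$.
\item Run Lemma~\ref{lem:svrg} from $\theta_0=\theta$ with $\beta=5$ and $T=\lceil B^2/\epsilon\rceil$, using the estimate in place of $\nabla F(\theta_0)$. Set $\theta:=\bar\theta$.
\end{enumerate}
\item Output $h(x)=u(\ip{\theta}{\Phi(x)})$.
\end{enumerate}
\end{algo}

\begin{theorem}[\textsc{Quantum\_Spectral\_Alphatron}]\label{thm:quantum}
In the setting of Definition~\ref{def:class}, let $n\le N$, and assume Data Input~\ref{input} with a table of $\tO(N/\epsilon)$ entries. For a suitable $t$, Algorithm~\ref{alg:quantum} runs in polynomial time, makes
\[
\tO\big(N+n^{1/4}N^{3/4}/\sqrt\epsilon\big)
\]
queries and, with probability at least $0.9$, outputs $h$ with $\err(h)\in O(\nu+\epsilon)$.
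\end{theorem}
\begin{proof}
The $F_s$ are convex and $5$-smooth, and $\|\nabla F_s\|\le\sqrt5$. Choose $\delta$ in Lemma~\ref{lem:qmean} so that the total variation errors add up to at most $0.01$. We may then analyze the ideal process, in which each gradient estimate has an error $e$ with independent symmetric coordinates bounded by $\sqrt5/t$.

Let $\omega(e):=\max_{\theta\in\mathcal W}|\ip e\theta|=B\|e_w\|+100B\|e_V\|$, where $e_w$ and $e_V$ are the vector and matrix parts of $e$. By Fact~\ref{fact:matrix}(iii),
\[
\E\,\omega(e)\in O\Big(\frac Bt\big(\sqrt{(d+1)r}+\sqrt{drn}+\sqrt{r'}\big)\Big)=\tO\Big(\frac{A(nN)^{1/4}}t\Big).
\]
So $\E\,\omega(e)\le\epsilon$ for some $t=\tO(A(nN)^{1/4}/\epsilon)=\tO(n^{1/4}N^{3/4}/\sqrt\epsilon)$.

Conditioned on $e$, Step~3(b) is an exact epoch for the functions $F_s+\ip e\cdot$. On $\mathcal W$, their gap function differs from that of $F$ by at most $2\omega(e)$. Lemma~\ref{lem:svrg} therefore gives
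\[
\E\,\gap(\bar\theta)\le\tfrac12\gap(\theta_0)+O(B^2/T)+3\,\E\,\omega(e)\le\tfrac12\gap(\theta_0)+O(\epsilon).
\]
The initial gap is $O(B)$. Hence the final gap is $O(\epsilon)$ in expectation, and so also with probability $0.99$.

The features are independent of the $m_0$ entries used in Step~2. By symmetrization and contraction, the largest deviation of $F$ from the population loss on $\mathcal W$ has expectation $O(B/\sqrt{m_0})=O(\epsilon)$. So, with probability $0.99$, it is $O(\epsilon)$. The population loss of the output then exceeds that of $\theta^\circ$ from Lemma~\ref{lem:small} by $O(\epsilon)$. By \eqref{eq:breg},
\[
\err(h)\le\|\ip{\theta^\circ}{\Phi}-g^*\|^2+O(\epsilon)\in O(\nu+\epsilon).
\]
The failure probabilities add up to at most $0.07$. Steps~1 and~3(b) make $\tO(N)$ queries in total, and Step~3(a) makes $\tO(t)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

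In this section, $u=\sigma$, $\nu=0$, $\epsilon\le10^{-8}$, and the labels are bits. A \emph{learner} must achieve $\err(h)\le\epsilon$ with probability at least $2/3$ for every distribution of Definition~\ref{def:class}. Constants may depend on a fixed odd integer $j\ge3$.

\subsection{Networks that compute sign tensors}
Let $q_1+\dots+q_j\le n$ and $M:=q_1\cdots q_j$. Reserve disjoint blocks of coordinates of sizes $q_1,\dots,q_j$, and identify $(i_1,\dots,i_j)\in[q_1]\times\dots\times[q_j]$ with the unit vector $j^{-1/2}\sum_le_{l,i_l}$. The input distribution is uniform on these $M$ points. A \emph{sign tensor} is a function $T(i_1,\dots,i_j)=\prod_ls_l(i_l)$ with $s_l\in\{\pm1\}^{q_l}$. It is \emph{random} if all entries of the $s_l$ are independent and uniform.

\begin{lemma}\label{lem:tensor}
There is $\kappa\in(0,j^{-j}]$, depending only on $j$, with the following property. If $T_1,\dots,T_\rho$ are sign tensors, $\eta>0$ and $\rho\eta\sqrt M\le\kappa A$, then $\eta\sum_kT_k$ is computed on the $M$ points by a network of weight $A$. It has $2^j\rho$ units, and its output weights have equal absolute value.
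\end{lemma}
\begin{proof}
Since $\sigma^{(j)}(0)\ne0$, there is $\alpha\in(0,1]$ with $|\sigma^{(j)}|\ge|\sigma^{(j)}(0)|/2$ on $[-\alpha,\alpha]$. Fix a sign tensor $T$. For $\gamma\in\{\pm1\}^j$, let $a_\gamma\in\Ball^n$ have $l$-th block $\alpha\gamma_ls_l/\sqrt{jq_l}$. Put $h_l:=\alpha/(j\sqrt{q_l})$. Substituting $\gamma_ls_l(i_l)$ for $\gamma_l$ and integrating once in each variable gives
\[
2^{-j}\sum_\gamma\Big(\prod_l\gamma_l\Big)\sigma(a_\gamma\cdot x)=T(x)\cdot2^{-j}\int_{\prod_l[-h_l,h_l]}\sigma^{(j)}(t_1+\dots+t_j)\,dt.
\]
The factor that multiplies $T(x)$ is independent of $x$ and $T$. Its absolute value is at least $\frac12|\sigma^{(j)}(0)|(\alpha/j)^jM^{-1/2}$. Rescale and add the $\rho$ networks.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $\zeta:=400\sqrt\epsilon$. Let $f$ be a random function such that, for every $x$, the value $f(x)$ is a sum of $\rho$ independent uniform signs, multiplied by $\zeta/\sqrt\rho$. With probability at least $0.99$, every $h$ with $\|h-\sigma\circ f\|^2\le\epsilon$ satisfies $\|\hat h-f\|\le\zeta/50$, where $\hat h:=4h-2$.
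\end{lemma}
\begin{proof}
We have $|4\sigma(t)-2-t|\le|t|^3/12$ and $\E f(x)^6\le15\zeta^6$. By Markov's inequality, with probability $0.99$,
\[
\|4\sigma\circ f-2-f\|\le3.3\,\zeta^3\le\zeta/100.
\]
The error of $h$ contributes at most $4\sqrt\epsilon=\zeta/100$.
\end{proof}

\subsection{Unconditional bounds}

\begin{theorem}[Statistical lower bound]\label{thm:statlow}
Let $N^{1/j}\le n\le N$, with $N$ sufficiently large. Every learner needs $\Omega(\sqrt{nN}/\epsilon)$ examples, even for networks with $O(\sqrt{N/n})$ units.
\end{theorem}
\begin{proof}
Put $q:=q_j:=\lfloor(\kappa/400)^2n\rfloor$, and let $\rho$ be the largest power of two that is at most $\sqrt{N/n}$. Since $\rho\le n^{(j-1)/2}$, we can write $\rho=q_1\cdots q_{j-1}$ with powers of two $q_l\le2\sqrt n\le n/j$. Then $M=\rho q=\Theta(\sqrt{nN})$.

Products of rows of Hadamard matrices give $\rho$ orthonormal sign tensors $H_1,\dots,H_\rho$ on the first $j-1$ indices. For a uniformly random $S\in\{\pm1\}^{\rho\times q}$, let
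\[
f_S(i_1,\dots,i_j):=\eta\sum_{k=1}^\rho H_k(i_1,\dots,i_{j-1})\,S_{k,i_j},\qquad\eta:=\zeta/\sqrt\rho.
\]
We have $\rho\eta\sqrt M=\zeta\rho\sqrt q\le\kappa A$, so Lemma~\ref{lem:tensor} applies.

Flipping one entry of $S$ changes $f_S$ by $2\eta$ on a fraction $1/q$ of the inputs. The relative entropy between bits of means $\sigma(t)$ and $\sigma(t')$ is at most $(t-t')^2/8$. So the flip changes the law of $m$ examples by relative entropy at most $m\zeta^2/(2M)$. If $m\le M/(100\zeta^2)$, Pinsker's inequality shows that any guess of an entry of $S$ is wrong with probability at least $0.475$.

The entries of $S$, multiplied by $\zeta/\sqrt M$, are the coefficients of $f_S$ in an orthonormal basis. Guess them by the signs of the coefficients of $\hat h$. By Lemma~\ref{lem:lin}, with probability at least $2/3-0.01$, at most a fraction $1/2500$ of the guesses is wrong. The expected fraction of wrong guesses is then below $0.35$, a contradiction.
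\end{proof}

The next bound follows the usual second-moment argument against linear estimators; compare \cite{HS,Hsu}.

\begin{proposition}[Linear estimators]\label{prop:linear}
Let $n\ge N^{1/j}$, with $N$ sufficiently large. Suppose that $h(x)$ is an affine function of the labels, whose coefficients depend arbitrarily on $x$ and the training inputs. If $\E\,\err(h)\le\epsilon$ for every network of weight $A$ and every input distribution, then $m\in\Omega(N/\epsilon)$.
\end{proposition}
\begin{proof}
Take all $q_l$ equal to $\lfloor(\kappa^2N/256)^{1/j}\rfloor$, so that $M=\Theta(N)$. Let $f=\eta T$ with $\eta=16\sqrt\epsilon$ and a random sign tensor $T$. Lemma~\ref{lem:tensor} applies, and $c=\frac12+\eta'T$ with $\eta/5\le\eta'\le\eta/4$.

The values of $T$ at distinct points are uncorrelated. So the best affine predictor of $c(x)$ uses only the $m_x$ labels observed at $x$. These have variance $1/4$, and covariance $\eta'^2$ with each other and with $c(x)$. Its mean squared error is
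\[
\eta'^2-\frac{m_x\eta'^4}{1/4+(m_x-1)\eta'^2}\ge\eta'^2(1-4m_x\eta'^2).
\]
The average of $m_x$ over $x$ is $m/M$. If $m\le M/(8\eta'^2)$, the expected error is at least $\eta'^2/2>\epsilon$.
\end{proof}

\subsection{The bound for polynomial-time learners}
In the \emph{noisy $j$-XOR problem}, we receive independent pairs $(x,\tilde y)$, with $x$ uniform in $[q]^j$ and $\tilde y\in\{\pm1\}$. In the planted case, $\E[\tilde y\mid x]=\eta T(x)$ for a hidden random sign tensor $T$. In the null case, $\tilde y$ is uniform and independent of $x$.

\begin{conjecture}[Noisy XOR]\label{conj}
Fix a sufficiently large odd $j$, and let $q^{-O(1)}\le\eta(q)\le1/2$. No algorithm running in time polynomial in $q$ distinguishes the two cases with advantage $1/2$, for all large $q$, from $O(q^{j/2-1}/\eta^2)$ pairs.
\end{conjecture}

Known polynomial-time algorithms need about $q^{j/2}/\eta^2$ pairs, so the statement leaves a factor $q$ of slack. For constant $\eta$, this is the partite form of the usual assumption on random XOR formulas \cite{Feige,Alekhnovich,BM}. When the number of pairs exceeds $q^j$, it is the binary form of the conjectured threshold for tensor PCA \cite{RM,KWB}. We use it with polynomially small $\eta$. The known quantum speedups for these problems are polynomial \cite{SOKB} and do not move the threshold exponent.

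\begin{theorem}[Computational lower bound]\label{thm:hard}
Assume Conjecture~\ref{conj}, and fix $C,\delta>0$. No polynomial-time learner uses at most $n^CN^{2/3-\delta}/\epsilon$ examples. This holds already for $A=1$, and also for each fixed $\epsilon\le10^{-8}$, with networks of $O(N^{1/3})$ units. If the conjecture holds for quantum algorithms, the conclusion holds for quantum learners with that many classical examples.
\end{theorem}
\begin{proof}
Suppose that such a learner exists. Fix a large odd $j$ with $\delta(3j/2-1)\ge C+2$. For large $q$, put
\[
n:=jq,\qquad M:=q^j,\qquad \rho:=\lfloor q^{j/2-1}\rfloor,\qquad N:=400^2\rho M/\kappa^2=\Theta(q^{3j/2-1}).
\]
Choose $A$ and $\epsilon$ with $A^2/\epsilon=N$, with either $A=1$ or $\epsilon$ fixed. Put $\zeta:=400\sqrt\epsilon$ and $\eta:=\zeta/\sqrt\rho$, so that $\rho\eta\sqrt M=\kappa A$. Since $1/\epsilon=400^2/(\rho\eta^2)$, the learner uses
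\[
O\big(q^{\,C+j/2+1/3-\delta(3j/2-1)}/\eta^2\big)\subseteq O\big(q^{j/2-1}/\eta^2\big)
\]
examples. We use it to solve noisy XOR with bias $\eta$. Call the hidden tensor $T_1$.

\emph{Simulating a network.} Draw independent random sign tensors $T_2,\dots,T_\rho$. Given a pair $(x,\tilde y)$, put $p_\pm:=\sigma\big(\eta\sum_{k\ge2}T_k(x)\pm\eta\big)$. Give the learner the input $x$ with a label that equals $1$ with probability
\[
\frac{p_++p_-}2+\tilde y\,\frac{p_+-p_-}{2\eta}.
\]
Both $p_+/p_-$ and $(1-p_-)/(1-p_+)$ are at most $e^{2\eta}$. So $p_+-p_-$ is at most $\tanh\eta\le\eta$ times each of $p_++p_-$ and $2-p_+-p_-$, and the displayed number lies in $[0,1]$. In the planted case, the label has conditional mean $\sigma(f(x))$, where $f:=\eta\sum_{k=1}^\rho T_k$. By Lemma~\ref{lem:tensor}, $f$ is a network of weight $A$.

\emph{The test.} Run the learner within its time bound, and tabulate $\hat h=4h-2$ on all $M$ points. Reject if this fails or if $\|\hat h\|>2\zeta$. Otherwise, average $\tilde y\,\hat h(x)$ over $\lceil6400\rho/\eta^2\rceil$ new pairs, and accept if the average is at least $\eta^2/4$. The average has variance at most $4\zeta^2\eta^2/(6400\rho)=\eta^4/1600$. So it is within distance less than $\eta^2/4$ of its mean with probability at least $0.99$. In the null case the mean is $0$, and we accept with probability at most $0.01$.

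\emph{The planted case.} Here the mean is $\eta\ip{\hat h}{T_1}$, with the inner product taken under the uniform distribution. Let $\Gamma$ be the Gram matrix of $T_1,\dots,T_\rho$. We have $\E\|\Gamma-I\|_F^2\le\rho^2/M\to0$. Together with Lemma~\ref{lem:lin}, this shows that the event
\[
\mathcal E:=\big\{\|\hat h-f\|\le\zeta/50\ \text{ and }\ \|\Gamma-I\|\le1/50\big\}
\]
has probability at least $0.65$ for large $q$. On $\mathcal E$ we have $\|\hat h\|\le2\zeta$. Moreover, the vector
\[
\big(\ip{\hat h}{T_k}-\eta\big)_k=\big(\ip{\hat h-f}{T_k}\big)_k+\eta(\Gamma-I)\mathbf 1
\]
has norm at most $\sqrt{1.02}\,\zeta/50+\zeta/50\le\zeta/20$. Since $\zeta^2=\rho\eta^2$, at most $\rho/100$ indices $k$ have $\ip{\hat h}{T_k}<\eta/2$.

The tensors are independent and identically distributed, and the law of the learner's examples depends on them only through their sum. They are therefore exchangeable jointly with $\hat h$ and $\mathcal E$. Hence, with probability at least $0.99\cdot0.65$, the event $\mathcal E$ holds and $\ip{\hat h}{T_1}\ge\eta/2$. We accept with probability above $0.63$.

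The test runs in polynomial time and uses $O(q^{j/2-1}/\eta^2)$ pairs, which contradicts the conjecture. The reduction calls the learner as a black box, so it applies equally to quantum learners.
\end{proof}

\section{Discussion}\label{sec:discuss}

Table~\ref{tab} collects the bounds. Its last column gives the exponent of $1/\epsilon$ for $A=1$ when polynomial factors in $n$ are allowed.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Learner & Upper bound & Lower bound & Exponent\\
\hline\hline
Kernel baseline & $\tO(N/\epsilon)$ & $\Omega(N/\epsilon)$, linear estimators & $2$\\
\hline
Polynomial time & $\tO(n^{1/3}N^{2/3}/\epsilon)$ & $N^{2/3-\delta}/\epsilon$, under Conjecture~\ref{conj} & $5/3$\\
\hline
Unlimited time & $\tO(\sqrt{nN}/\epsilon)$ & $\Omega(\sqrt{nN}/\epsilon)$ & $3/2$\\
\hline
Quantum queries & $\tO(N+n^{1/4}N^{3/4}/\sqrt\epsilon)$ & none proved & at most $5/4$\\
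\hline
\end{tabular}
\caption{Examples or queries needed for a sigmoid output unit, small $\epsilon$ and $N^{\Omega(1)}\le n\le N$. The quantum algorithm runs in polynomial time. The second lower bound is in the sense of Theorem~\ref{thm:hard}.}
\label{tab}
\end{table}

Put $R:=(n/(\epsilon A^2))^{1/4}$. The bound of Theorem~\ref{thm:statlow} exceeds the two terms of Theorem~\ref{thm:quantum} by factors $R^2$ and $R$, up to logarithms. This gives the following.

\begin{corollary}[Quantum query advantage]
Let $u=\sigma$, $\nu=0$, $\epsilon\le10^{-8}$, $N^{\Omega(1)}\le n\le N$ and $R\ge1$. Under Data Input~\ref{input}, every classical learner, whatever its run time, makes $\widetilde\Omega(R)$ times as many queries as Algorithm~\ref{alg:quantum}.
\end{corollary}

This agrees with Theorem~\ref{thm:hard}, which limits how small the table can be for an efficient quantum learner. Algorithm~\ref{alg:quantum} makes few queries to a larger table.

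Several questions remain open. We do not prove an advantage in the number of gates, and we do not know whether the quantum query bound is optimal. The exponent of $N$ in Theorem~\ref{thm:main} is conditionally optimal, but we do not show that the factor $n^{1/3}$ is needed. That theorem also does not cover output activations with a plateau inside $(0,1)$, although Theorems~\ref{thm:stat} and~\ref{thm:quantum} do.

\section{Applications for networks with a normalized output layer}\label{sec:app}

The networks in \cite{GK,YGSR} have $k$ hidden units and output weights with $\|b\|_2\le1$. They have weight $A=\sqrt k$, so all our upper bounds apply with $N=k/\epsilon$. The erroneous networks of \cite{YGSR} are covered by the term $\xi$, and the bounds do not depend on the range of the error.

\begin{corollary}
Consider networks with $k$ hidden sigmoid units, $\|b\|_2\le1$, a sigmoid output unit and no hidden-layer error.
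\begin{enumerate}
\item For fixed $\epsilon\le10^{-8}$ and $n\le k$, polynomial-time learning is possible from $\tO(n^{1/3}k^{2/3})$ examples. Under Conjecture~\ref{conj}, it is impossible from $n^{O(1)}k^{2/3-\delta}$ examples for any $\delta>0$.
\item For $k=n=\lceil1/\epsilon\rceil$ and $\epsilon\to0$, a polynomial-time quantum learner makes $\tO(\epsilon^{-9/4})$ queries under Data Input~\ref{input}. Every classical learner makes $\Omega(\epsilon^{-5/2})$ queries.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds are Theorems~\ref{thm:main} and~\ref{thm:quantum}. For the lower bounds, apply Theorems~\ref{thm:hard} and~\ref{thm:statlow} with $A\le\sqrt k/2$ and $A=\Theta(\sqrt k)$. The hard networks have $k_0$ units, with $k_0\in O(k^{1/3})$ in the first case and $k_0\in O(\sqrt k)$ in the second. Their output weights have equal absolute value. Split each unit into $\lfloor k/k_0\rfloor$ equal copies. The resulting network has between $k/2$ and $k$ units, so $\|b\|_2\le A/\sqrt{k/2}\le1$.
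\end{proof}

Thus the original networks admit a quantum advantage in queries, with no error added to the hidden layer.

\appendix

\section{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

We clip all pre-activations to a short interval. On that interval, the variance of the loss is controlled by its mean, as in the analysis of logistic regression \cite{Bach}.

\emph{Clipping.} Regularity says that $\sigma^{-1}\circ u$ has slope at least $\mu$ wherever it is finite. In particular, $u(t_0)=1/2$ for some $t_0$, and $u(t)$ is within $e^{-\mu|t-t_0|}$ of $1$ for $t\ge t_0$ and of $0$ for $t\le t_0$. Put $S:=\ln(100m)$, and let $\bar t$ be the projection of $t$ onto $I:=[t_0-S/\mu,\,t_0+S/\mu]$. For $y\in\{0,1\}$, integrating these tail bounds gives
\begin{equation}\label{eq:clip}
|u(\bar t)-u(t)|\le e^{-S},\qquad \ell(\bar t,y)\le\ell(t,y)+e^{-S}/\mu.
\end{equation}
Let $\bar{\mathcal D}$ have the same input distribution and bit labels of mean $\bar c:=u(\bar g^*)$. The laws of $m$ examples under the true distribution and under $\bar{\mathcal D}$ differ by at most $me^{-S}=0.01$ in total variation.

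\emph{Variance.} For a function $g$, put $\Delta:=\bar g-\bar g^*$ and
\[
\varphi_g:=\ell(\bar g,y)-\ell(\bar g^*,y)=\Br(\bar g,\bar g^*)-(y-\bar c)\Delta.
\]
Both $|\varphi_g|$ and $\Br(\bar g,\bar g^*)$ are at most $|\Delta|\le2S/\mu$. Regularity and the inequality $\sigma'(t+s)\ge e^{-|s|}\sigma'(t)$ give
\[
|u(\bar g^*+s)-\bar c|\ge\bar c(1-\bar c)(1-e^{-\mu|s|}).
\]
Integrate, and use $e^{-a}+a-1\ge a^2/(2+a)$ for $a\ge0$. This yields
\[
\Br(\bar g,\bar g^*)\ge\bar c(1-\bar c)\frac{\mu\Delta^2}{2+2S}.
\]
Under $\bar{\mathcal D}$, the conditional mean of $\varphi_g$ is $\Br(\bar g,\bar g^*)$, and its conditional second moment is $\Br(\bar g,\bar g^*)^2+\bar c(1-\bar c)\Delta^2$. Hence $\E\varphi_g^2\le(6S/\mu)\,\E\varphi_g$.

\emph{Uniform bound.} Let $\widehat\E$ denote the sample average. Fix $g_1$ in the net of $\mathcal G_1$. The function $\varphi_g$ is $1$-Lipschitz in $g(x)$. By contraction, the class $\{\varphi_{g_1+g_2}:g_2\in\mathcal G_2\}$ has Rademacher complexity at most $\mathcal R_m(\mathcal G_2)$. Apply Fact~\ref{fact:bbm} with $\lambda=H+\ln100$, take a union bound over the net, and pass from the net to $\mathcal G_1$ at cost $3/m$. With probability $0.99$ under $\bar{\mathcal D}$, and so with probability $0.98$ under the true distribution, every $g\in\mathcal G_1+\mathcal G_2$ satisfies
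\begin{equation}\label{eq:unif}
\E_{\bar{\mathcal D}}\,\varphi_g\le2\,\widehat\E\varphi_g+O\Big(\mathcal R_m(\mathcal G_2)+\frac{(H+1)S}{\mu m}\Big).
\end{equation}

\emph{Empirical loss.} By \eqref{eq:clip} and the assumption on $\hat g$,
\[
\widehat\E\varphi_{\hat g}\le\epsilon+\frac{e^{-S}}\mu+\widehat\E[\ell(g^\circ,y)-\ell(g^*,y)]+\widehat\E[\ell(g^*,y)-\ell(\bar g^*,y)].
\]
The summands of the first average have mean at most $\frac12\|g^\circ-g^*\|^2$ and second moment at most $\|g^\circ-g^*\|^2$. By Chebyshev's inequality, this average is at most $\|g^\circ-g^*\|^2+50/m$ with probability $0.99$. The second average is at most $0$, unless some example has $g^*$ to the right of $I$ and label $0$, or to the left of $I$ and label $1$. That event has probability at most $me^{-S}=0.01$.

Finally, \eqref{eq:breg} and \eqref{eq:clip} give $\err(u\circ\hat g)\le4\,\E_{\bar{\mathcal D}}\,\varphi_{\hat g}+8e^{-2S}$. Substituting into \eqref{eq:unif} proves the lemma.\qed

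\section{Quantum subroutines}\label{app:quantum}

\begin{fact}[Probability to phase conversion \cite{GAW}]\label{fact:phase}
Suppose that a unitary, controlled on $a$, sets a flag qubit to $1$ with probability $p(a)$. For $\lambda\in[0,1]$, the map $|a\rangle\mapsto e^{i\lambda p(a)}|a\rangle$ can be implemented to error $\delta'$ with $O(\log(1/\delta'))$ uses of that unitary and its inverse.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:qmean}]
We use Jordan's algorithm \cite{Jordan} as in \cite{CHJ}, with the random shift of \cite{ACGN}. Take an odd $k=\Theta(\log(2D/\delta))$ and a power of two $J=\Theta(t+kD/\delta)$, with large enough constants and $J\ge8t$. Put $\Lambda:=J/(2t)\ge4$. Let $a$ range over the product grid whose $D$ coordinates lie in $\{(l-\frac{J-1}2)/J:0\le l<J\}$.

\emph{The ideal procedure.} Draw $b$ uniformly from $[0,1)^D$, and prepare the uniform superposition over $a$ with phases $\exp(2\pi iJ\ip{a}{\bar Z/\Lambda+b})$. This is a product state. The inverse Fourier transform on each coordinate performs phase estimation of $\bar Z/\Lambda+b$. Since $b$ is uniform, the errors modulo $1$ are independent, and each has the even density
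\[
\frac{\sin^2(\pi Jv)}{J\sin^2(\pi v)}\le\frac1{4Jv^2},\qquad v\in[-1/2,1/2].
\]
An error therefore exceeds $v$ in absolute value with probability at most $1/(2Jv)$.

Subtract $b$, reduce modulo $1$ into $[-1/2,1/2)$, and multiply by $\Lambda$. In each coordinate, the result equals that of $\bar Z$ plus $\Lambda$ times the error, unless the error is at least $1/4$ in absolute value. This exception has probability at most $2/J$. The scaled error is at most $1/t$ in absolute value with probability at least $3/4$.

Repeat $k$ times and take coordinatewise medians. The medians of the scaled errors are independent and symmetric, and each exceeds $1/t$ in absolute value with probability at most $e^{-k/8}$. Define $e$ from these medians by replacing such values by $0$. The output equals $\bar Z+e$ except with probability $2kD/J+De^{-k/8}\le\delta/2$.

\emph{Preparing the state.} The phase that depends on $b$ is known, so we only need $\exp(4\pi it\ip{a}{\bar Z})$. Let $X(a)$ be the average over $s$ of $\ip{a}{Z_s}$ clipped to $[-K,K]$. For uniform $a$, Hoeffding's inequality gives $\Pr[|\ip{a}{Z_s}|>K]\le2e^{-2K^2}$. Hence
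\[
\E_a|X(a)-\ip{a}{\bar Z}|\le2\sqrt D\,e^{-2K^2}.
\]
Using $X(a)$ in place of $\ip{a}{\bar Z}$ changes the state by squared norm at most $16\pi t\sqrt De^{-2K^2}$. For $K=O(\sqrt{\log(2tD/\delta)})$, this is at most $(\delta/4k)^2$.

A uniform superposition over $s$, two queries and a controlled rotation set a flag with probability $p(a)=\frac12+X(a)/(2K)$. Up to a global phase, we need $e^{8\pi itKp(a)}$. This takes $\lceil8\pi tK\rceil$ applications of Fact~\ref{fact:phase}, with total error at most $\delta/(4k)$. Adding the errors over the $k$ repetitions completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:svrg}}\label{app:svrg}

This is the argument of \cite{XZ}, without strong convexity. Let $\theta^*$ minimize $F$ on $\mathcal W$. Let $v_k$ be the gradient estimate in step $k$, and put $\lambda:=1/(20\beta)$. Smoothness, convexity and optimality of $\theta^*$ give, for $\theta\in\mathcal W$,
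\[
\E_s\|\nabla F_s(\theta)-\nabla F_s(\theta^*)\|^2\le2\beta\big(\gap(\theta)-\ip{\nabla F(\theta^*)}{\theta-\theta^*}\big)\le2\beta\,\gap(\theta).
\]
So $v_k$ has conditional mean $\nabla F(\theta_k)$ and variance at most $4\beta(\gap(\theta_k)+\gap(\theta_0))$.

Write $\delta_k:=\theta_{k+1}-\theta_k$. Smoothness, the projection step and Young's inequality give, respectively,
\begin{align*}
F(\theta_{k+1})&\le F(\theta_k)+\ip{\nabla F(\theta_k)}{\delta_k}+\tfrac\beta2\|\delta_k\|^2,\\
\ip{v_k}{\theta_{k+1}-\theta^*}&\le\tfrac1{2\lambda}\big(\|\theta_k-\theta^*\|^2-\|\theta_{k+1}-\theta^*\|^2-\|\delta_k\|^2\big),\\
\ip{\nabla F(\theta_k)-v_k}{\delta_k}&\le\lambda\|\nabla F(\theta_k)-v_k\|^2+\tfrac1{4\lambda}\|\delta_k\|^2.
\end{align*}
Add these inequalities and take expectations. By convexity, $\E\ip{v_k}{\theta^*-\theta_k}\le-\E\,\gap(\theta_k)$. We obtain
\[
\E\,\gap(\theta_{k+1})\le10\beta\,\E\big(\|\theta_k-\theta^*\|^2-\|\theta_{k+1}-\theta^*\|^2\big)+\tfrac15\big(\E\,\gap(\theta_k)+\gap(\theta_0)\big).
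\]
Summing over $0\le k<T$ gives
\[
\tfrac45\sum_{k=1}^T\E\,\gap(\theta_k)\le10\beta\Delta^2+\tfrac{T+1}5\gap(\theta_0).
\]
Divide by $4T/5$ and use convexity of $F$.\qed

\section{Concentration and Rademacher complexity}

\begin{fact}[Random matrices \cite{Tropp,Vershynin}]\label{fact:matrix}\leavevmode
\begin{enumerate}
\item[(i)] Let $X_1,\dots,X_r$ be independent positive semidefinite $D\times D$ matrices with mean $I$ and norm at most $K$. Then $\Pr[\lambda_{\min}(\sum_sX_s)\le r/2]\le De^{-r/(8K)}$.
\item[(ii)] Let $Y_s$ be independent centered $D_1\times D_2$ matrices of norm at most $1$. If $\sum_s\E Y_sY_s^T$ and $\sum_s\E Y_s^TY_s$ have norm at most $v$, then $\E\|\sum_sY_s\|\le\sqrt{2v\ln(D_1+D_2)}+\frac13\ln(D_1+D_2)$.
\item[(iii)] A $D_1\times D_2$ matrix with independent centered entries in $[-1,1]$ has expected operator norm $O(\sqrt{D_1}+\sqrt{D_2})$.
\end{enumerate}
\end{fact}

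The last fact is Theorem~3.3 of \cite{BBM}, applied with a constant sub-root function.

\begin{fact}\label{fact:bbm}
Suppose that every $\varphi$ in a class $\mathcal F$ satisfies $|\varphi|\le K$ and $\E\varphi^2\le K\,\E\varphi$. For every $\lambda>0$, with probability at least $1-e^{-\lambda}$ over $m$ independent examples, every $\varphi\in\mathcal F$ satisfies
\[
\E\varphi\le2\,\widehat\E\varphi+O\big(\mathcal R_m(\mathcal F)+K\lambda/m\big).
\]
\end{fact}

\end{document}
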